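# The Exact Rate of Weighted Nearest Neighbor Meta Learning of Classification Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Henze–Penrose (HP) divergence bounds the Bayes classification error from both sides. Noshad and Hero estimate it by a weighted count of the nearest neighbor edges that join the two classes. They report a mean squared error (MSE) of $O(1/n)$ for densities on $\mathbb R^d$ with smoothness $\gamma\ge d$. We determine what the best possible weights achieve. On a convex polytope, under their type of boundary condition, the smallest worst-case MSE has exact order
$$n^{-1}+(n\log n)^{-2\min(2\gamma,\gamma+1)/d}.$$
The parametric rate is therefore attainable if and only if $\gamma\ge\max(d/4,\,d/2-1)$. For $d\ge5$, a boundary bias that no weights can cancel keeps the method from the threshold $d/4$ reached by other estimators.

## 1. Introduction

Meta learning asks for the best achievable classification error without first learning a classifier. Berisha et al. [2] bounded this error in terms of the HP divergence, which can be estimated directly from a graph on the pooled sample. The classical estimator counts the edges of the minimal spanning tree that are dichotomous, meaning that they join points of different classes [3, 4].

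Noshad and Hero [1] count dichotomous edges from each point to its $k$th nearest neighbor. Their weighted nearest neighbor (WNN) estimator combines several ranks $k$ of order $\sqrt n$. Following the ensemble method of [5], its signed weights cancel the leading bias terms. The analysis assumes $d$ derivatives, vanishing at the boundary of the support.

Related weighted estimators need less smoothness. Under their own support and tail conditions, those of Moon et al. [6], Wisler et al. [7], and Berrett and Samworth [8] reach the parametric rate with about $d/2$ derivatives. Bias expansions for nearest neighbor error rates appear in [9], and Viel et al. [10] obtain second-order bias bounds for matching estimators on domains with boundary. These works do not give lower bounds over all weights. In fact, minimax theory leaves room for much more. The HP divergence is an affine function of the expected conditional variance of the label, which on a cube is estimable at rate $n^{-1/2}$ whenever $\gamma>d/4$ [11, 12].

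In this paper we find the exact rate of the WNN family. The main result is a lower bound for arbitrary signed weights. The weights of [1] make finitely many fractional moments vanish. We show that any accurate weights must have small moments along a whole line of complex orders, and we bound how small these moments can be. We then construct matching weights on the first $O(\log n)$ neighbors.

Two ideas come from discrete estimation. The gain from $n$ to $n\log n$ through polynomial approximation is known from entropy estimation [13, 14]. Complex interpolation has been used to analyze linear estimators in population recovery [15, 16].

## 2. Main Results

Fix $p\in(0,1)$ and let $q=1-p$. The HP divergence between densities $f_X$ and $f_Y$ is
$$D_p=1-\int\frac{f_Xf_Y}{pf_X+qf_Y}.$$
We observe $N$ independent points from $f_X$ and $M=n-N$ from $f_Y$, under either of two schemes:

- **(R)** Random class sizes: $N\sim\mathrm{Bin}(n,p)$, so the labelled points are i.i.d.
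- **(F)** Fixed class sizes with $|N-np|\le1$, as in [1].

**Assumptions:** The support $\mathcal X\subset\mathbb R^d$ is a convex polytope of volume one, such as $[0,1]^d$. The densities belong to the following class.

**Definition.** Let $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$. The space $\Sigma^\gamma$ consists of the $C^\ell$ functions on $\mathcal X$ whose derivatives of order $\ell$ are Hölder with exponent $\gamma-\ell$, and whose derivatives of orders $1,\dots,\ell$ vanish on $\partial\mathcal X$. Write $\|\cdot\|_\gamma$ for the Hölder norm. The class $\mathcal F$ consists of all pairs of densities in $\Sigma^\gamma$ with norms at most $G$ and values in $[C_L,C_U]$, where $0<C_L<1<\min(G,C_U)$.

Throughout, we put
$$\sigma=\min(2\gamma,\gamma+1).$$
Constants may depend on $\mathcal F$, $p$, and the number $A$ below. They never depend on $n$ or on the weights, and $n$ is assumed to exceed such a constant. All proofs are in Section 5.

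### 2.1. $k$-NN Estimator

Join each point of the pooled sample $Z_1,\dots,Z_n$ to its $k$th Euclidean nearest neighbor. Let $\mathcal E_k$ be the set of these directed edges that are dichotomous, and put
$$\widehat D^k=1-\frac{|\mathcal E_k|}{2pqn}.$$
Under (F), the denominator $2NM/n$ of [1] differs from ours by a factor $1+O(1/n)$, which affects no rate. Let
$$\beta_k(u)=(n-1)\binom{n-2}{k-1}u^{k-1}(1-u)^{n-1-k}$$
be the $\mathrm{Beta}(k,n-k)$ density. We write $\mathbb B$ for bias and $\mathbb V$ for variance.

**Theorem 2.1.** *Under (R), for $k\le n-2$,*
$$\mathbb B[\widehat D^k]=\int_0^1u\beta_k'(u)\,b(u)\,du,\tag{1}$$
*where $b$ does not depend on $k$ or $n$. Uniformly over $\mathcal F$ and $u\in(0,1)$,*
$$b(u)=\sum_{1\le j<\sigma}c_ju^{j/d}+O(u^{\sigma/d}),\qquad c_j=O(1).\tag{2}$$
*Under (F), for $k=O(\sqrt n)$, equation (1) holds with an additional error $O(k/n)$.*

### 2.2. WNN Estimator

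**Definition.** For deterministic real weights with $\sum_kw_k=1$, which may depend on $n$ and $\mathcal F$, let
$$\widehat D^w=\sum_kw_k\widehat D^k,\qquad \mathcal R(w)=\sup_{\mathcal F}\mathbb E(\widehat D^w-D_p)^2.$$
Under (R), we call $w$ *admissible* if it uses only ranks $k\le c_0n$, where $c_0>0$ is a small constant depending on $\mathcal X$. Under (F), we call it admissible if $\sum_{k:\,w_k\ne0}k^2\le An$, where $A\ge1$ is any fixed number.

Both conditions allow any weights on the first $n^{1/3}$ ranks. They also allow any weights on a fixed number of ranks of order $\sqrt n$, which covers the estimator of [1].

**Theorem 2.2.** *Under either scheme, every admissible $w$ satisfies*
$$\mathcal R(w)\ge c\left[\frac{1+\|w\|_2^2}{n}+\big(n\log(e\|w\|_1)\big)^{-2\sigma/d}\right].\tag{3}$$
*If $w$ uses only ranks $k\ge k_0$, where $k_0\ge2\log n$, then also*
$$\mathcal R(w)\ge c\,(k_0/n)^{2\sigma/d}.\tag{4}$$

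**Remark 1.** For ranks of order $\sqrt n$, (4) gives $\mathcal R(w)\ge cn^{-\sigma/d}$. With those ranks, the condition $\gamma\ge d$ of [1] cannot be weakened beyond $\gamma\ge d-1$.

The matching weights come from a Jackson kernel.

**Definition.** Let $J=\lceil\sigma\rceil-1$, and fix an even integer $s>(J+3)/2+\sigma/d$. For an integer $1\le L\le\log n$, let $m=sL$ and let $T_L$ be the Chebyshev polynomial. Define
$$F_L(y)=\frac{1-T_L(1-2y)}{2L^2y},\qquad P_0(u)=(1-u)^{n-1-m}F_L\Big(\frac{nu}{32m}\Big)^s.$$
With $\mathcal DP=-(uP)'$, the weights $w^L$ are the coefficients in
$$\sum_{k=1}^{m+J}w^L_k\beta_k=\frac1{\int_0^1P_0}\prod_{j=1}^{J}\Big(1-\frac dj\mathcal D\Big)P_0.\tag{5}$$

**Theorem 2.3.** *Under either scheme, $w^L$ is well defined and admissible, and*
$$\mathcal R(w^L)\le C\left[(nL)^{-2\sigma/d}+e^{CL}/n\right].$$

**Theorem 2.4.** *Under either scheme, for every $d\ge1$ and $\gamma>0$,*
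$$\inf_{w\text{ admissible}}\mathcal R(w)\asymp\frac1n+(n\log n)^{-2\sigma/d}.$$
*In particular, the rate $O(1/n)$ is attainable if and only if $\gamma\ge\max(d/4,\,d/2-1)$.*

**Remark 2.** At or above the threshold, $L=1$ suffices, so only a bounded number of neighbors is needed. Below it, (3) shows that rate-optimal weights must have $\|w\|_1\ge n^c$. The lower bounds remain true without the boundary condition, since removing it enlarges $\mathcal F$.

## 3. Numerical Comparison

The table evaluates the smoothness conditions for the parametric rate. Its entries come from the formulas, not from simulation.

| Condition on $\gamma$ | $d=2$ | $d=4$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| Assumed in [1] | $\ge2$ | $\ge4$ | $\ge10$ | $\ge20$ |
| Necessary with the ranks of [1] | $\ge1$ | $\ge3$ | $\ge9$ | $\ge19$ |
| Necessary and sufficient with the best weights | $\ge0.5$ | $\ge1$ | $\ge4$ | $\ge9$ |
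| Sufficient for root-$n$ consistency in [11, 12] | $>0.5$ | $>1$ | $>2.5$ | $>5$ |

For example, take $d=20$ and $\gamma=6$, where root-$n$ estimation is possible. The best WNN estimator has MSE of order $(n\log n)^{-0.7}$. With the ranks of [1], the worst-case MSE is at least $cn^{-0.35}$.

## 4. Conclusion

Two effects set the exact rate of the WNN family. Interior oscillations of the densities dominate for $\gamma<1$, and a layer along the boundary dominates for $\gamma>1$. Large signed weights reduce both as if the sample were larger by a factor $\log n$, and they can do no better. Our lower bound does not cover data-dependent weights or nonlinear functions of the edge counts. Its boundary part uses a flat piece of $\partial\mathcal X$.

## 5. Proofs

Write $h=pf_X+qf_Y$, $\eta=pf_X/h$, $v=\eta(1-\eta)$, and $\rho=u^{1/d}$. Let $V$ be the volume of the unit ball. We use three standard facts.

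- **(a)** In the absence of ties, a point is among the $k$ nearest neighbors of at most $C_dk$ other points [17, Ch. 11].
- **(b)** If $H\not\equiv0$ is bounded and analytic on $\operatorname{Re}z\ge\sigma$, then $\int\big|\log|H(\sigma+i\tau)|\big|(1+\tau^2)^{-1}d\tau<\infty$ [18, Ch. II].
- **(c)** For $x\ge1$, we have $|\Gamma(x+i\tau)|\le C|x+i\tau|^{x-1/2}e^{-\pi|\tau|/2}$ with an absolute constant [19].

### Proof of Theorem 2.1

*Representation.* Let $U(x,y)=\int_{B(x,\|x-y\|)}h$ and $I_u(x,y)=\mathbf 1\{U(x,y)\le u\}$. Under $h(y)dy$, the variable $U(x,y)$ is uniform on $[0,1]$. Under (R), the $k$th neighbor of a sample point at $x$ has density $\beta_k(U(x,y))h(y)$.

Write $\Delta\eta=\eta(y)-\eta(x)$, and similarly $\Delta v$. Points at $x$ and $y$ have different classes with probability $2v(x)+(1-2\eta(x))\Delta\eta$. Also $\int vh=pq(1-D_p)$ and $\beta_k(U)=-\int_0^1\beta_k'(u)I_u\,du$. Together these give (1), with
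$$2pq\,b(u)=\frac1u\iint I_u(x,y)(1-2\eta(x))\,\Delta\eta\;h(x)h(y)\,dy\,dx.\tag{6}$$
The function $b$ is bounded, so it suffices to prove (2) for small $u$.

We have $(1-2\eta(x))\Delta\eta=(\Delta\eta)^2+\Delta v$, and $\Delta v$ is antisymmetric in $(x,y)$. Hence $2pq\,b(u)=\int_{\mathcal X}h(x)W(x)\,dx$, where
$$W(x)=\frac1u\int\Big[I_u(x,y)(\Delta\eta)^2+\tfrac12\big(I_u(x,y)-I_u(y,x)\big)\Delta v\Big]h(y)\,dy.$$

*The boundary layer.* Extend $f_X$ and $f_Y$ to $\mathbb R^d$ by composing them with the nearest-point projection onto $\mathcal X$. The extensions have bounded $\gamma$-Hölder norms. For $\gamma\le1$ this holds because the projection is Lipschitz. For $\gamma>1$, the boundary condition makes the extensions locally constant outside $\mathcal X$, with matching derivatives on $\partial\mathcal X$.

Define $\widetilde W$ like $W$, using the extensions everywhere, including in $U$. By convexity and $h\ge C_L$, both versions of $I_u(x,y)$ vanish unless $\|x-y\|\le C_0\rho$. Thus $W=\widetilde W$ at distance greater than $2C_0\rho$ from $\partial\mathcal X$.

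The rest of $\mathcal X$ has volume $O(\rho)$. There, Taylor expansion at the nearest boundary point gives $\Delta\eta,\Delta v=O(\rho^\gamma)$, so $W,\widetilde W=O(\rho^\gamma)$. Therefore
$$2pq\,b(u)=\int_{\mathcal X}h\widetilde W+O(\rho^{\gamma+1}).\tag{7}$$

*The expansion.* Put $y=x+\rho t\theta$ with $\|\theta\|=1$. For $e\in\{0,\theta\}$, let $t_e>0$ solve
$$t^d\int_{\|\xi\|\le1}h\big(x+\rho t(e+\xi)\big)\,d\xi=1.\tag{8}$$
The balls $B(x+\rho te,\rho t)$ increase with $t$, so the solution is unique. Moreover $I_u(x,y)=\mathbf 1\{t\le t_0\}$ and $I_u(y,x)=\mathbf 1\{t\le t_\theta\}$. Consequently
$$\widetilde W(x)=\int_{S^{d-1}}\left[\int_0^{t_0}(\Delta\eta)^2h(y)t^{d-1}dt+\frac12\int_{t_\theta}^{t_0}\Delta v\,h(y)t^{d-1}dt\right]d\theta.$$

Call a quantity *regular* if it equals a polynomial in $\rho$ of degree at most $\ell$ plus $O(\rho^\gamma)$, with uniform bounds on the coefficients and the remainder. Replacing $h$ in (8) by its Taylor polynomial at $x$ changes the left side by $O(\rho^\gamma)$. At $\rho=0$, the resulting polynomial equation has the simple root $(Vh(x))^{-1/d}$. By the implicit function theorem, $t_0$ and $t_\theta$ are regular, and both have this constant term.

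Rescale both inner integrals to $[0,1]$. Each integrand becomes a product of regular factors, two of which have zero constant term. These are $\Delta\eta$ and $\Delta\eta$ in the first integral, and $t_0-t_\theta$ and $\Delta v$ in the second. Each such factor is $O(\rho^{\min(1,\gamma)})$.

Each integrand is therefore a polynomial without constant term plus $O(\rho^{\gamma+\min(1,\gamma)})=O(\rho^\sigma)$. Integrating and using (7) proves (2).

*Fixed class sizes.* Let $k\le\sqrt{An}$. Under both schemes,
$$\frac{\mathbb E|\mathcal E_k|}{n}=\big(1+O(1/n)\big)\,npq\iint\big(f_X(x)f_Y(y)+f_Y(x)f_X(y)\big)\pi(x,y)\,dy\,dx,$$
where $\pi$ is the probability that exactly $k-1$ of the other points fall in $B(x,\|x-y\|)$. Let $u_X$ and $u_Y$ be the masses of this ball under the two densities, and put $t=nU(x,y)$. With $\zeta=z-1$, the generating function of the count is
$$(1+U\zeta)^{n-2}\ \text{ under (R)},\qquad(1+u_X\zeta)^{N-1}(1+u_Y\zeta)^{M-1}\ \text{ under (F)}.$$

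Suppose $t\le4\sqrt{An}$, and let $z=(k/t)e^{i\vartheta}$ with $|\vartheta|\le\pi$. Then $|t\zeta|=O(\sqrt n)$. Taking logarithms shows that both generating functions equal
$$e^{t\zeta}\big[1+O\big((1+|t\zeta|^2)/n\big)\big].$$
Also $|t\zeta|^2\le2(k-t)^2+2k^2\vartheta^2$. Put $\pi_0(t)=e^{-t}t^{k-1}/(k-1)!$. The formulas of Cauchy and Stirling give
$$|\pi(x,y)-\pi_0(t)|\le\frac Cn\Big(\frac tk\Big)^{k-1}\int_{-\pi}^{\pi}e^{k\cos\vartheta-t}(1+|t\zeta|^2)\,d\vartheta\le\frac Cn\pi_0(t)\big(k+(k-t)^2\big).$$
For $t>4\sqrt{An}$, both probabilities are at most $e^{-c\sqrt n}$ by the Chernoff bound.

The measure $nh(y)dy$ is mapped to $dt$, and $\int\pi_0(t)(k+(k-t)^2)\,dt=2k$. Hence the two values of $\mathbb E|\mathcal E_k|/n$ differ by $O(k/n)$. ∎

### Proof of Theorem 2.2

Put
$$\varepsilon=\mathcal R(w)^{1/2},\qquad a_0=\frac\sigma d,\qquad\kappa(u)=-u\sum_kw_k\beta_k'(u),\qquad\mu(a)=\sum_kw_k\frac{\Gamma(k+a)}{\Gamma(k)}.$$
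The proof has three lemmas. The first bounds the size of $w$. The second shows that $\mu$ is small on the line $\operatorname{Re}a=a_0$. The third limits how small it can be, given that $\mu(0)=1$.

**Lemma 5.1.** *We have $1+\|w\|_2^2\le Cn\varepsilon^2$.*

*Proof.* For real $\varphi\in\Sigma^\gamma$ with $\int\varphi=0$ and sufficiently small norm, the pair
$$f_X=1+\varphi/p,\qquad f_Y=1-\varphi/q\tag{9}$$
belongs to $\mathcal F$. It has $h=1$, $\eta=p+\varphi$, and $D_p=\int\varphi^2/(pq)$.

Fix such a $\varphi\ne0$ and compare it with $(1-n^{-1/2})\varphi$. The two sample laws have bounded Kullback–Leibler divergence, while their values of $D_p$ differ by at least $cn^{-1/2}$. Le Cam's two-point bound gives $n\varepsilon^2\ge c$.

Now take $f_X=f_Y=1$ and order the points randomly, so that classes are independent of positions. Let $K$ be the largest rank used, and let $R_{ij}$ be the rank of $Z_j$ as a neighbor of $Z_i$. Then
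$$\sum_kw_k|\mathcal E_k|=\sum_{i<j}a_{ij}\xi_{ij},\qquad a_{ij}=w_{R_{ij}}+w_{R_{ji}},$$
where $\xi_{ij}$ indicates different classes. Note that $\sum_{i<j}a_{ij}=n$.

Let $v_0,v_1,v_2$ be the covariances of these indicators for equal, overlapping, and disjoint pairs. With $\Lambda_2=\sum_{i<j}a_{ij}^2$, the variance given the positions is
$$(v_0-2v_1+v_2)\Lambda_2+(v_1-v_2)\sum_i\Big(\sum_{j\ne i}a_{ij}\Big)^2+v_2n^2.$$
Under (R), we have $v_0-2v_1=4p^2q^2$, $v_1=pq(1-4pq)\ge0$, and $v_2=0$. Under (F), each covariance changes by $O(1/n)$. In that case the middle sum is at most $CK\Lambda_2$ by (a), and $K=O(\sqrt n)$. Under either scheme, the variance is thus at least $c\Lambda_2-Cn$.

It remains to show that
$$\mathbb E(w_{R_{12}}+w_{R_{21}})^2\ge c\|w\|_2^2/n.\tag{10}$$
Indeed, (10) gives $\mathbb E\Lambda_2\ge cn\|w\|_2^2$, and then $n\varepsilon^2\ge c\|w\|_2^2-C$.

Fix a ball $B(x_0,3r_0)\subset\mathcal X$. Restrict to the event that $Z_1\in B(x_0,r_0)$ and $\|Z_1-Z_2\|\le r_0$. The balls of radius $\|Z_1-Z_2\|$ about $Z_1$ and $Z_2$ then lie in $\mathcal X$. Their common volume $u$ has density one on $[0,u_1]$ given $Z_1$, where $u_1=Vr_0^d$. Their union has volume $\alpha u$, where $\alpha\in(1,2)$ depends only on $d$.

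Given that the union contains $j$ other points, the law $\nu_j$ of $(R_{12},R_{21})$ does not depend on $u$ or $n$. For $j\le8K$ and small $c_0$,
$$\int_0^{u_1}\Pr\big(\mathrm{Bin}(n-2,\alpha u)=j\big)du=\frac1{\alpha(n-1)}\int_0^{\alpha u_1}\beta_{j+1}\ge\frac1{2\alpha n}.$$
So on $\{1,\dots,4K\}^2$, the law of the ranks dominates $(c/n)\nu$, where $\nu=\alpha^{-1}\sum_{j\ge0}\nu_j$.

The measure $\nu$ is also the integral over $t>0$ of the law of $(1+\Pi_0+\Pi_1,\,1+\Pi_0+\Pi_2)$. Here the $\Pi_i$ are independent Poisson variables with means $(2-\alpha)t$, $(\alpha-1)t$, and $(\alpha-1)t$. The two coordinates are i.i.d. given $(t,\Pi_0)$, so $\nu$ is a symmetric positive semidefinite matrix.

Each row of $\nu$ sums to one. In row $k$, the variable $t$ has the $\mathrm{Gamma}(k)$ law, so the second coordinate has mean at most $k+(\alpha-1)k\le2k$. By Markov's inequality, each row $k\le K$ has mass at least $1/2$ on $\{1,\dots,4K\}$. Expanding the square and dropping the nonnegative cross term gives
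$$\sum_{k,k'\le4K}\nu(k,k')(w_k+w_{k'})^2\ge\|w\|_2^2.$$
This proves (10). ∎

**Lemma 5.2.** *There is a function $\Omega\ge1$, independent of $n$ and $w$, with $\int\log\Omega(\tau)\,(1+\tau^2)^{-1}d\tau<\infty$, such that*
$$|\mu(a_0+i\tau)|\le n^{a_0}\varepsilon\,\Omega(\tau)\quad\text{for almost every real }\tau.$$

*Proof.* By Theorem 2.1, $|\int\kappa b|\le C\varepsilon$ throughout $\mathcal F$. Under (F), this uses admissibility and Lemma 5.1, which give
$$\sum_k|w_k|\,k/n\le\|w\|_2\sqrt{A/n}\le C\varepsilon.$$

Let $S_u\phi(x)$ be the average of $\phi$ over the set $B(x,r)\cap\mathcal X$ of volume $u$. Define the symmetric bilinear form
$$Q_u(\psi,\phi)=\int\psi\,(S_u\phi-\phi)+\int\phi\,(S_u\psi-\psi).$$
For the pair (9), equation (6) reads
$$2pq\,b(u)=(1-2p)\int(S_u\varphi-\varphi)-Q_u(\varphi,\varphi).$$
Averaging over $\pm\varphi$ removes the linear term. Scaling and polarization then give $|\int_0^1\kappa\,Q_u(\psi,\phi)\,du|\le C\varepsilon\|\psi\|_\gamma\|\phi\|_\gamma$ for all complex-valued $\psi,\phi\in\Sigma^\gamma$ with zero integrals.

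The constructions below require $u\le u_0$ for a constant $u_0=u_0(\mathcal X)$. Take $c_0\le u_0/2$. We have $-u\beta_k'=k\beta_{k+1}-(k-1)\beta_k$, and Lemma 5.1 gives $\|w\|_1\le Cn\varepsilon$. By the Chernoff bound,
$$\int_{u_0}^1|\kappa|\le Cne^{-cn}\|w\|_1\le C\varepsilon.\tag{11}$$
Therefore
$$\left|\int_0^{u_0}\kappa(u)Q_u(\psi,\phi)\,du\right|\le C\varepsilon\|\psi\|_\gamma\|\phi\|_\gamma.\tag{12}$$

Let $z=\sigma+i\tau$. We will find a function $H$, bounded on this line and satisfying the conclusion of (b), such that
$$\left|H(z)\int_0^{u_0}\kappa(u)u^{z/d}du\right|\le C\varepsilon(1+|\tau|)^{\ell+1}.\tag{13}$$

*Case $\gamma\ge1$: a boundary perturbation.* Here $\sigma=\gamma+1$. Choose coordinates in which $\mathcal X$ agrees with $\mathbb H=\{x_1\ge0\}$ in a small open ball $O$ about the origin. Take a smooth $\psi$ with zero integral that equals one on $O\cap\mathcal X$ and near $\partial\mathcal X$. Take
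$$\phi(x)=x_1^{z-1}\chi_1(x_1)\chi_2(x_2,\dots,x_d)-c_z\phi_0(x).$$
Here $\chi_1\chi_2$ is smooth with compact support in $O$, $\chi_1=1$ near zero, and $\int\chi_2=1$. When $d=1$, we omit $\chi_2$. The smooth bump $\phi_0$ has compact support in $O\cap\{x_1>0\}$, and $c_z$ makes $\int\phi=0$. Since $\operatorname{Re}(z-1)=\gamma>\ell$, we have $\phi\in\Sigma^\gamma$ and $\|\phi\|_\gamma\le C(1+|\tau|)^{\ell+1}$.

For $x\in\mathbb H$, let $r(x)$ be the radius at which $B(x,r(x))\cap\mathbb H$ has volume one. Define
$$g(t)=\operatorname{vol}\{x\in\mathbb H:\|x-te_1\|\le r(x)\},\qquad t\ge0.$$
This function is bounded and equals one for large $t$. For small $u$, Fubini's theorem and scaling give
$$Q_u(\psi,\phi)=\int(S_u\phi-\phi)=\int\phi(y)\big(g(y_1/\rho)-1\big)dy=H(z)\rho^z,$$
where
$$H(z)=\int_0^\infty(g(t)-1)\,t^{z-1}dt.$$
So (12) gives (13).

For a suitable constant $C$, the function $C^{-z}H(z)$ is bounded and analytic on $\operatorname{Re}z\ge\sigma$. To apply (b), we need $H\not\equiv0$.

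We have $r(x)\le r_*=(2/V)^{1/d}$. The set defining $g(0)$ thus lies in the half-ball of radius $r_*$, which has volume one. It omits a neighborhood of $r_*e_1$, where $r(x)=V^{-1/d}<r_*$. Hence $g(0)<1$. By Fatou's lemma $g$ is upper semicontinuous, so $g<1$ near zero. Uniqueness of the Mellin transform gives $H\not\equiv0$.

*Case $\gamma<1$: an interior perturbation.* Here $\sigma=2\gamma$. Now let $\chi_1,\chi_2$ be smooth functions with compact support in the interior of $\mathcal X$, such that $\int\chi_1=1$ and $\chi_2=1$ near the support of $\chi_1$.

We use $\psi=\chi_1\Psi$ and $\phi=\chi_2\Phi$. To make their integrals zero, subtract multiples of two fixed interior bumps whose supports are disjoint from each other and from that of $\chi_2$. For small $u$, this correction does not change $Q_u$. Since $S_u$ is a symmetric convolution in the interior,
$$Q_u(\psi,\phi)=2\int\chi_1\Psi\,(S_u\Phi-\Phi).$$

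Let $e_\omega(x)=e^{i\omega x_1}$. Let $\xi$ be the first coordinate of a uniform point in the centered ball of volume one, and put $\lambda(t)=\mathbb E\cos(t\xi)-1$. On the support of $\chi_1$, we have $S_ue_\omega-e_\omega=\lambda(\omega\rho)e_\omega$.

For high frequencies, take independent random signs $\epsilon_j$ and an independent $\vartheta$ uniform on $[0,1]$. With $\omega_j=2^{j+\vartheta}$, put
$$\Psi=\sum_{j\ge0}\epsilon_j\omega_j^{-\gamma}e_{-\omega_j},\qquad\Phi=\sum_{j\ge0}\epsilon_j\omega_j^{\gamma-z}e_{\omega_j}.$$
Their $\gamma$-Hölder norms are uniformly bounded, because $\sum_j\omega_j^{-\gamma}\min(1,\omega_j\delta)\le C\delta^\gamma$. Averaging over the signs and $\vartheta$ gives
$$\mathbb E\,Q_u(\psi,\phi)=\frac2{\log2}\int_1^\infty\omega^{-z-1}\lambda(\omega\rho)\,d\omega.$$

For $0<\omega\le1$, take $\Psi=e_{-\omega}$ and $\Phi=e_\omega-1-i\omega x_1$. Then $Q_u=2\lambda(\omega\rho)$. The product of the norms is $O(\omega^2)$, which is integrable against $\omega^{-2\gamma-1}d\omega$ on $(0,1]$.

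Applying (12) to both families and adding gives (13), with
$$H(z)=\int_0^\infty\omega^{-z-1}\lambda(\omega)\,d\omega=-\frac{\pi\,\mathbb E|\xi|^z}{2\Gamma(1+z)\sin(\pi z/2)}.$$
Fact (b) applies to $C^{-z}\mathbb E|\xi|^z$. The denominator has modulus comparable to $(1+|\tau|)^{\sigma+1/2}$. So $H$ has the required properties in this case too.

*Passing to $\mu$.* By (11), the integral in (13) may be extended to $[0,1]$. For $\operatorname{Re}a=a_0$,
$$\int_0^1\kappa(u)u^a\,du=(1+a)\frac{\Gamma(n)}{\Gamma(n+a)}\,\mu(a).$$
Moreover $|\Gamma(n+a)|\le\Gamma(n+a_0)\le Cn^{a_0}\Gamma(n)$. The lemma follows with
$$\Omega(\tau)=1+\frac{C(1+|\tau|)^{\ell+1}}{|H(\sigma+id\tau)|}.\qquad∎$$

**Lemma 5.3.** *Let $L\ge\max(1,a_0)$. Let $F$ be bounded and analytic on the strip $-L\le\operatorname{Re}a\le a_0$, with $F(0)=1$. Suppose that for almost every $\tau$,*
$$|F(a_0+i\tau)|\le\delta\,\Omega(\tau),\qquad|F(-L+i\tau)|\le\Lambda^Le^{C_1(L+|\tau|)}.$$
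*Then $\delta\ge c\Lambda^{-a_0}$, where $c>0$ depends only on $a_0$, $\Omega$, and $C_1$.*

*Proof.* By subharmonicity, $\log|F(0)|$ is at most the integral of $\log|F|$ against the harmonic measure of the strip at zero. Put $L'=L+a_0$ and $\theta=a_0/L'\le1/2$.

The right side has mass $1-\theta$. Its density is at most the half-plane Poisson kernel $a_0/(\pi(a_0^2+\tau^2))$. The left side has mass $\theta$ and density
$$\frac{\sin\pi\theta}{2L'\big(\cosh(\pi\tau/L')+\cos\pi\theta\big)}\le\frac{\pi\theta}{L'}e^{-\pi|\tau|/L'}.$$
The integral of $L+|\tau|$ over the left side is therefore at most $2a_0$. Consequently
$$0\le(1-\theta)\log\delta+\theta L\log\Lambda+C=(1-\theta)\log(\delta\Lambda^{a_0})+C.\qquad∎$$

We now prove (3). Take $L=\max(1,a_0)\log(e\|w\|_1)$ and
$$F(a)=\frac{\mu(a)}{\Gamma(1+a)}\cdot\frac{\Gamma(1+2a_0-a)}{\Gamma(1+2a_0)}.$$
The first factor is a polynomial in $a$. Thus $F$ is bounded and analytic on the strip, and $F(0)=1$. On $\operatorname{Re}a=a_0$ we have $2a_0-a=\bar a$, so $|F(a)|=|\mu(a)|/\Gamma(1+2a_0)$. By Lemma 5.2, we may take $\delta=Cn^{a_0}\varepsilon$.

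Next, $\Gamma(k+a)/(\Gamma(k)\Gamma(1+a))$ is the coefficient of $\zeta^{k-1}$ in $(1-\zeta)^{-1-a}$. For $a=-L+i\tau$, this function is bounded by $2^Le^{\pi|\tau|/2}$ on the unit disc, and so are its coefficients. With $x=L+1+2a_0$, fact (c) gives
$$|F(-L+i\tau)|\le C\|w\|_12^L(x+|\tau|)^x\le C\|w\|_12^Lx^xe^{|\tau|}\le L^Le^{C(L+|\tau|)}.$$
Lemma 5.3 with $\Lambda=L$ yields $\varepsilon\ge c(nL)^{-a_0}$. Together with Lemma 5.1, this is (3).

For (4), we may assume $\varepsilon\le1$, so that $\|w\|_1\le Cn$. Take $F=\mu$ and $L=\lfloor\log n\rfloor\le k_0/2$. Then $\mu$ is bounded and analytic on the strip, and
$$|\mu(-L+i\tau)|\le\sum_k|w_k|\frac{\Gamma(k-L)}{\Gamma(k)}\le Cn\,(2/k_0)^L\le k_0^{-L}e^{CL}.$$
Lemma 5.3 with $\Lambda=1/k_0$ yields $\varepsilon\ge c(k_0/n)^{a_0}$. ∎

### Proof of Theorem 2.3

*Concentration of the kernel.* Put $y=nu/(32m)$. The polynomial $F_L$ has degree $L-1$. The coefficients of $T_L(1-2y)$ alternate in sign, so the absolute values of the coefficients of $F_L$ sum to at most $T_L(3)\le6^L$. We claim that
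$$|(u\partial_u)^iP_0(u)|\le C(1+nLu)^{i/2-s},\qquad0\le i\le J+1.\tag{14}$$

For the first factor of $P_0$,
$$|(u\partial_u)^i(1-u)^{n-1-m}|\le C(1+nu)^ie^{-nu/2}\le Ce^{-8my}.$$

For $y=\sin^2\theta\le1/2$, we have
$$F_L(y)=\Big(\frac{\sin L\theta}{L\theta}\Big)^2\Big(\frac\theta{\sin\theta}\Big)^2,\qquad y\partial_y=\frac{\tan\theta}{2\theta}\,\theta\partial_\theta.$$
Hence $|(y\partial_y)^iF_L^s|\le C(1+L\theta)^{i-2s}$. Since $(L\theta)^2\asymp nLu$, this gives (14) in this range.

For $y\ge1/2$, the coefficient bound gives $|(y\partial_y)^iF_L^s|\le m^i(12y)^m\le Ce^{7my}$. The left side of (14) is then at most $Ce^{-my}\le C(1+L^2y)^{-s}$. This proves the claim.

Finally, $P_0\ge0$ everywhere and $P_0\ge c$ for $u\le c/(nL)$. Therefore
$$\int_0^1P_0\ge c/(nL).\tag{15}$$

*The weights.* Let $i<m$. Multiplying $y^i(1-u)^{n-1-m}$ by $(u+(1-u))^{m-1-i}$ expresses it as a nonnegative combination of $\beta_1,\dots,\beta_m$. The coefficients sum to its integral, which is at most
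$$\Big(\frac n{32m}\Big)^i\frac{i!}{(n/2)^{i+1}}\le\frac2n.$$
By (15), $P_0/\int P_0$ is a combination of $\beta_1,\dots,\beta_m$ whose coefficients have $\ell_1$ norm at most $CL6^m$.

Direct differentiation gives $\mathcal D\beta_k=k(\beta_{k+1}-\beta_k)$. So (5) defines weights on ranks at most $m+J$, with sum one and $\|w^L\|_1\le e^{CL}$. In particular, they are admissible.

*Bias.* Let $P$ be the function in (5), and let $\kappa=-uP'=(1+\mathcal D)P$. For any polynomial $\widetilde P$ vanishing at one, and any $a\ge0$, integration by parts gives $\int u^a\mathcal D\widetilde P=a\int u^a\widetilde P$. The factor $1-(d/j)\mathcal D$ in (5) therefore forces $\int\kappa u^{j/d}=0$ for $1\le j<\sigma$.

By Theorem 2.1, (14), (15), and the choice of $s$, the bias under (R) has absolute value at most
$$C\int_0^1|\kappa|u^{\sigma/d}du\le CnL\int_0^\infty(1+nLu)^{(J+1)/2-s}u^{\sigma/d}du\le C(nL)^{-\sigma/d}.$$
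Under (F), there is an additional error $O(e^{CL}/n)$.

*Variance.* By (a), replacing one labelled point changes $|\mathcal E_k|$ by at most $1+2C_dk$. The Efron–Stein inequality gives
$$\mathbb V[\widehat D^{w^L}]\le\frac Cn\Big(\sum_kk|w_k^L|\Big)^2\le\frac{e^{CL}}n.\qquad∎$$

### Proof of Theorem 2.4

For the lower bound, we may assume $\mathcal R(w)\le1$. Then $\|w\|_1\le Cn$ by Lemma 5.1, and (3) gives the claim.

For the upper bound, apply Theorem 2.3. If $2\sigma\ge d$, take $L=1$. If $2\sigma<d$, take $L=\lceil\delta\log n\rceil$, with $\delta>0$ small enough that $e^{CL}/n=O\big((n\log n)^{-2\sigma/d}\big)$.

The resulting rate is $O(1/n)$ exactly when $2\sigma\ge d$, that is, when $\gamma\ge d/4$ and $\gamma\ge d/2-1$. ∎
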